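# How Much Custody Does Collective Expression Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cashman (2026a) shows that if nobody may be named in a group too weak to protect her, a letter can outgrow the public cascade only through private custody of endorsements. I determine how much custody is needed when people accept some risk. Under monotone protection, with compliant participants and no leaks, every custody limit and profile of risk tolerances has a largest attainable coalition, which I characterize exactly. If safety is assessed at each publication, lotteries over fixed plans are optimal. If people may also answer scheduled calls, with independent no-show probability $\varepsilon$, such lotteries lose at most a factor $1/(1-\varepsilon)$ in risk, and this factor is sharp. When protection is a weighted threshold, spread over many people and bounded away from unanimity, the scheduled problem reduces to deterministic seeding, with an error of optimal order that does not depend on population size. When only headcount matters, a formula gives the least expected number of unprotected signers at every custody limit. It is exact without scheduled calls and accurate to $O(\sqrt{n\log n}/\varepsilon)$ with them.

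(JEL D71, D74, D82, D85)

---

Employees who want to criticize their employer may find that nobody is willing to sign next, even though a longer letter would protect them all. Someone can then take a risk, by signing early or by counting on colleagues to sign at the same time. Alternatively, some employees can hand their signatures to a person who publishes them together.

Cashman (2026a) proves that the second route is the only one when no risk is acceptable. His main result, the representation theorem for regret-free crossings, concerns the *exposure barrier* at which one-by-one signing stops. Any mechanism that passes this barrier without exposing someone unprotected must hold at least one endorsement in private custody beforehand.

The theorem does not say how many endorsements must be held, and it does not apply once people tolerate a small chance of harm. Both questions matter to an organizer. She may be trusted with three signatures but not three hundred, and her colleagues may accept a small risk in order to be heard. She can also draw lots, call repeated rounds, and adapt to who has turned up, so a necessity result has to cover all of these options.

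*Main results.*—I retain Cashman's monotone protection and his criterion for acceptable risk. The attainment results assume that participants follow the mechanism and that custody does not leak. Theorem 1 identifies a coalition $C(k,r)$ for each custody limit $k$ and tolerance profile $r$. Some acceptable mechanism with custody $k$ reaches it with probability one, and none goes beyond it. Passing it therefore requires holding at least $k+1$ endorsements. Proposition 1 gives the sharp probability with which a first crossing of the barrier must come from custody. At $r=0$ it returns the representation theorem.

The other results describe this frontier. Theorem 2 compares arbitrary mechanisms with lotteries over plans fixed in advance. These lotteries lose nothing when safety is assessed immediately, and at most a sharp factor $1/(1-\varepsilon)$ when scheduled rounds with independent no-shows are available. Theorem 3 treats weighted threshold protection bounded away from unanimity. It shows that turnout can be replaced by its mean at a cost in tolerance that vanishes as each person's protection becomes more diffuse. Theorem 4 gives formulas for the headcount case.

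*Related literature.*—The model is Cashman's and builds on threshold cascades (Granovetter 1978) and information escrows (Ayres and Unkovic 2012). At positive tolerance, Cashman (2026a) bounds the risk of a single call to action and confines acceptable mechanisms to the largest protective coalition. He also bounds the risk of a given step from below, and notes that this does not rule the step out, because safe exposure on other branches can dilute it. His revision (2026b, Section II.D) treats headcount protection with immediate retaliation. It counts the unprotected signers needed without joint publication, and the signatures that must appear together when nobody is unprotected. These correspond to the two ends of the curve in Theorem 4(i). A companion paper (Cashman 2026c) studies the decision to sign.

With no custody and immediate assessment, a lottery over plans is a random ordering. The condition in Theorem 2 is then a form of the sequential obedience of Morris, Oyama, and Takahashi (2024), whose dual is studied by Oyama and Takahashi (2020). That special case should be credited to their ideas. The additions here are limited joint publication and random turnout. The duality in Theorem 1(ii) is the standard one for constrained dynamic programs (Altman 1999), and Theorem 2 bounds an adaptivity gap in the sense of Dean, Goemans, and Vondrák (2008).

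Seed sets come from the study of contagion (Morris 2000; Kempe, Kleinberg, and Tardos 2003), and Becker et al. (2020) randomize them for fairness. Newton and Sercombe (2020) and Reich (2026) let groups adopt jointly. One step in the proof of Theorem 3 uses the sprinkling method from random graphs (Ajtai, Komlós, and Szemerédi 1982).

## I. The Model: Protection, Custody, and Risk

### A. A Worked Example

Six colleagues support a letter. Three bold ones each need three names on it, counting their own. Three cautious ones each need all six. The employer can react to every publication, so nobody can safely start.

If one person may hold two other signatures, no risk is needed. The bold three appear together, and then the cautious three do.

If nobody may hold another's signature, the letter must at some point have exactly five names. At least two of them are cautious and unprotected, so some cautious colleague bears a risk of at least $2/3$. This bound is attained by drawing two cautious colleagues to sign first. The bold three follow safely, and the last colleague completes the letter.

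If one signature may be held, the letter must at some point have four or five names, so some cautious colleague bears a risk of at least $1/3$. This is attained too. One cautious colleague is drawn to sign first, two bold ones appear together, the third joins, and the remaining pair appear together.

Custody of zero, one, and two signatures thus requires common tolerances of $2/3$, $1/3$, and $0$.

### B. Protective Coalitions

Let $S$ be a set of $n\ge1$ recruits. Any vanguard that is already public and protected is left out of the notation, so coalitions are subsets of $S$. The family $\mathcal P_i$ lists the coalitions containing $i$ that protect her.

**Assumption 1 (Monotone protection).** *If $C\in\mathcal P_i$ and $C\subseteq C'\subseteq S$, then $C'\in\mathcal P_i$.*

This assumption is maintained throughout. The *cascade coalition* $C^-$ is obtained from the empty set by repeatedly adding any $i$ with $C\cup\{i\}\in\mathcal P_i$. Thus $C^-\cup\{i\}\notin\mathcal P_i$ for every $i\notin C^-$. A mechanism *crosses* the barrier when it names someone outside $C^-$. The union $C^+$ of all coalitions that protect every member is itself such a coalition.

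### C. Mechanisms

Fix $\varepsilon\in(0,1)$ and put $p=1-\varepsilon$. Write $A^{(p)}$ for a random subset of $A$ that contains each member independently with probability $p$.

A *mechanism* generates public sets $\varnothing=C_0\subseteq C_1\subseteq\cdots$, with final coalition $C_\infty$. Each step is of one of two types.

- A *publication* adds a set $B\subseteq S\setminus C_{t-1}$ in one action. Private messages and failed attempts count as publications with $B=\varnothing$.
- A *round* fixes a set $A\subseteq S\setminus C_{t-1}$ of people who try to post their own names. It adds $A^{(p)}$, drawn independently of the past. Those added are said to *complete*.

The type and set chosen at step $t$ may depend in any way on the past and on private randomization. Under *immediate assessment* only publications are available, since simultaneous posts are then judged one at a time. Under *scheduled assessment* both types are available. As in Cashman (2026a), a round is judged at its end and no publication takes place within it.

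*Risk.*—Person $i$ is *stranded* if she first appears at a step $t$ with $C_t\notin\mathcal P_i$. A mechanism is *acceptable* at tolerances $r\in\mathbb R_+^S$ if
$$\Pr(i\text{ is stranded})\le r_i\Pr(i\in C_\infty)\qquad\text{for all }i.$$
This is Cashman's bound on risk conditional on exposure.

*Custody.*—A mechanism has *custody $k$* if, almost surely, every publication adds at most $k+1$ names.

The reason for this definition is Cashman's custody lemma. Suppose that each action has one author, that naming another person requires her permission, and that an author can act only on what she has received. Then the author of an action must already hold a still-private endorsement from everyone else the action newly names. An institution in which nobody holds more than $k$ such endorsements therefore has custody $k$.

Conversely, one member of $B$ can collect the other $|B|-1$ endorsements and publish them with her own. Whenever I say that an outcome can be reached, I assume that recruits do as the mechanism asks, that failed attempts can be repeated at no cost, and that held endorsements do not leak.

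**Definition 1.** A coalition $X$ is *attainable* at $(k,r)$ if some mechanism with custody $k$ is acceptable at $r$ and has $C_\infty=X$ almost surely.

## II. Crossing the Exposure Barrier with Limited Custody

### A. The Custody–Risk Frontier

Fix a target $X$ and a price $\lambda_i\ge0$ for stranding each $i\in X$. A *move* at $C\subsetneq X$ either publishes a nonempty $B\subseteq X\setminus C$ with $|B|\le k+1$ or, under scheduled assessment, repeats a round with a nonempty $A\subseteq X\setminus C$ until someone completes. Let $R$ be the set the move adds. Define $V^X_\lambda(X)=0$ and
$$V^X_\lambda(C)=\min_{\text{moves at }C}\ \mathbb E\Big[\sum_{i\in R}\lambda_i\mathbf 1\{C\cup R\notin\mathcal P_i\}+V^X_\lambda(C\cup R)\Big].\tag{1}$$

**Theorem 1 (Custody–Risk Frontier).** *Fix either form of assessment, an integer $k\ge0$, and tolerances $r$.*

*(i) (Bound and attainment.) There is a coalition $C(k,r)$ that is attainable at $(k,r)$ and almost surely contains the final coalition of every acceptable mechanism with custody $k$.*

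*(ii) (Characterization.) $X$ is attainable at $(k,r)$ if and only if $V^X_\lambda(\varnothing)\le\sum_{i\in X}\lambda_ir_i$ for every $\lambda\in\mathbb R_+^X$. The coalition $C(k,r)$ is the largest such $X$. In particular, $C(0,0)=C^-$ and $C(n-1,0)=C^+$.*

*(iii) (Necessity.) If an acceptable mechanism names someone outside $C(k,r)$ with positive probability, then with positive probability it makes a publication whose author holds at least $k+1$ still-private endorsements from others.*

Part (i) is a zero–one law. Anyone who can be brought out with some small probability can be brought out with probability one, together with all other such people, at the same custody and tolerances. So an organizer cannot evade the bound by settling for a rare success.

Cashman's theorem also says where custody is used, namely at the first crossing. That conclusion has a sharp quantitative form. Suppose $h=|S\setminus C^-|\ge1$, and put
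$$\theta=1\ \text{ under immediate assessment},\qquad\theta=\frac{hp\,\varepsilon^{h-1}}{1-\varepsilon^h}\ \text{ under scheduled assessment}.$$

**Proposition 1 (Representation at positive tolerance).** *Take any mechanism, with any custody, that is acceptable at $r$ and crosses with positive probability. Conditional on crossing, the first crossing is a publication of at least two new names with probability at least*
$$1-\frac1\theta\sum_{i\notin C^-}r_i .$$
*For every $h\ge2$ and every value of the sum in $[0,\theta]$, some instance attains this bound.*

Custody thus remains indispensable whenever the tolerances of those outside the cascade sum to less than $\theta$, and no larger constant works for all protection families. A single realization of a regret-free mechanism is a sequence of publications that strands nobody. Applying the proposition to that sequence with $r=0$ recovers the representation theorem.

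### B. Lotteries over Plans

The recursion (1) lets the organizer react to every turnout. Little is lost if she commits in advance.

A *block* outside $C$ is a nonempty $B\subseteq S\setminus C$ designated either as a publication, with $|B|\le k+1$, or, under scheduled assessment, as a *call* of any size. The *nominal risk* of $i\in B$ is
$$\ell_i(C,B)=\begin{cases}\mathbf 1\{C\cup B\notin\mathcal P_i\}&\text{for a publication},\\ \Pr\big(C\cup\{i\}\cup B^{(p)}\notin\mathcal P_i\big)&\text{for a call}.\end{cases}$$
A *plan* for $X$ is an ordered partition of $X$ into blocks. Each person's nominal risk $\ell_i$ in the plan is computed with $C$ equal to the union of the blocks before hers. A call is carried out by repeating rounds with its missing members until all are public.

**Theorem 2 (Lotteries over Plans).** *Fix $k$, $r$, and $X$.*

*(i) If some lottery over plans for $X$ has $\mathbb E\ell_i\le r_i$ for all $i\in X$, then $X$ is attainable at $(k,r)$.*

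*(ii) If $X$ is attainable at $(k,r)$, some lottery over plans for $X$ has, for all $i\in X$, $\mathbb E\ell_i\le r_i$ under immediate assessment and $\mathbb E\ell_i\le r_i/(1-\varepsilon)$ under scheduled assessment.*

*(iii) For each $\varepsilon$, no constant smaller than $1/(1-\varepsilon)$ makes (ii) true in all instances under scheduled assessment.*

From now on the target is $S$. Other targets are handled by discarding the recruits outside them. Call a publication *safe* if all its members have nominal risk zero. A set $Z$ is a *safe seed* if $S$ can be built from $Z$ by safe publications of at most $k+1$ names each.

**Corollary 1 (Seeds and bottlenecks).**

*(i) Under immediate assessment, $S$ is attainable at $(k,r)$ if and only if there is a random safe seed $Z$ with $\Pr(i\in Z)\le r_i$ for all $i$.*

*(ii) Under scheduled assessment, the least common tolerance at which $S$ is attainable with custody $k$ lies between $p\beta/n$ and $\beta$, where*
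$$\beta=\max_{C\subsetneq S}\ \min_{\text{blocks }B\text{ outside }C}\ \max_{i\in B}\ \ell_i(C,B).$$

Part (ii) identifies exponential rates. Suppose everyone needs $\lceil\alpha n\rceil$ names, with $0<\alpha<p$, and $k+1<\lceil\alpha n\rceil$. Then $\beta=\Pr(1+\mathrm{Bin}(n-1,p)<\lceil\alpha n\rceil)$. By the standard binomial tail estimate, the least tolerance is $e^{-nI+o(n)}$, where $I=\alpha\ln(\alpha/p)+(1-\alpha)\ln((1-\alpha)/\varepsilon)$. No amount of custody in this range improves the exponent of one general call.

## III. Who Must Bear the Risk

### A. Diffuse Protection

Under immediate assessment, Corollary 1 reduces the problem to choosing who is at risk. With scheduled rounds, turnout is random as well. This subsection shows when that randomness can be ignored.

Protection is *weighted* if there are weights $w_{ij}\ge0$ with $\sum_{j\in S}w_{ij}=1$, and thresholds $\tau_i$, such that a coalition $C\ni i$ protects $i$ exactly when
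$$w_i(C):=\sum_{j\in C}w_{ij}\ge\tau_i .$$
Common weights give Cashman's scalar case. Equal weights on each person's contacts give a network threshold model. Let
$$\sigma^2=\max_i\sum_jw_{ij}^2$$
measure how concentrated anyone's protection is. Protection has *margin* $\gamma\in(0,1]$ if $\tau_i\le1-\gamma$ for all $i$.

A set $Z$ is a *mean seed* if $S$ can be built from $Z$ by adding, to the current set $D$, either a safe publication of at most $k+1$ names or a whole call $B$ that satisfies
$$w_i(D)+p\,w_i(B)\ge\tau_i\qquad\text{for all }i\in B.\tag{2}$$
This test is deterministic. It asks only whether expected turnout would protect those called.

**Theorem 3 (Reduction to Expected Turnout).** *Assume scheduled assessment and weighted protection with margin $\gamma$. Let*
$$\eta=\frac{9\,\sigma\sqrt{\ln(e/\sigma)}}{\varepsilon\gamma}.$$
*For every $n$, $k$, and $r$:*

*(i) If $S$ is attainable at $(k,r)$, there is a random mean seed $Z$ with $\Pr(i\in Z)\le r_i+\eta$ for all $i$.*

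*(ii) If there is a random mean seed $Z$ with $\Pr(i\in Z)\le r_i$ for all $i$, then $S$ is attainable with custody $k$ at tolerances $r_i+\eta$.*

*(iii) For each fixed $\varepsilon$, with $\gamma=\varepsilon$, the error in (ii) cannot be replaced by $o\big(\sigma\sqrt{\ln(1/\sigma)}\big)$ as $\sigma\to0$.*

The guarantee holds person by person. In a network where everyone has at least $\Delta\ge2$ contacts, $\eta$ is of order $\sqrt{\ln\Delta/\Delta}$ for fixed $\varepsilon$ and $\gamma$, however large the network is.

Part (i) is the necessity statement. In a large network some people will enjoy unusually good turnout, and an adaptive organizer could try to build on their luck. The proof shows that adding a few people to the seed replaces all such luck. The theorem is informative only when $\sigma$ is small relative to $\varepsilon\gamma$.

### B. Protection by Headcount

Suppose now that $C\ni i$ protects $i$ exactly when $|C|\ge\rho_i$, with $\rho_i\in\{1,\dots,n\}$. No margin is assumed. Put $H(z)=|\{i:\rho_i\le z\}|$.

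Let $L(k)$ be the least expected number of stranded people among mechanisms with custody $k$ that reach $S$ almost surely. Equivalently, it is the least total tolerance $\sum_ir_i$ at which $S$ is attainable. For integers $0\le y<x\le n$, let
$$M(y,x)=\begin{cases}x&\text{if }x\le y+k+1,\\ y+p(x-y)&\text{otherwise}.\end{cases}$$
This is the expected length of a letter with $y$ names after $x-y$ more people are published, if custody allows it, or else called once.

**Theorem 4 (The Headcount Frontier).** *Under headcount protection, for every profile of requirements and every $k$:*

*(i) Under immediate assessment,*
$$L(k)=\max_{0\le y<n}\ \min_{y<x\le\min\{n,\,y+k+1\}}\ [x-H(x)]^+.$$

*(ii) Under scheduled assessment, $|L(k)-d(k)|\le5\sqrt{n\ln(en)}/\varepsilon$, where*
$$d(k)=\max_{0\le y<n}\ \min_{y<x\le n}\ \big[x-H(M(y,x))\big]^+.$$
*For each fixed $\varepsilon$, the order $\sqrt{n\ln n}$ cannot be improved.*

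*(iii) Under immediate assessment and for $r\in[0,1]^S$, whether $S$ is attainable at $(k,r)$ is decided by a linear program of size polynomial in $n$. For $k=0$ it is attainable if and only if*
$$H(x)+\sum_{i:\rho_i>x}r_i\ge x\qquad\text{for }x=1,\dots,n.$$

Part (i) has a picture. The deficit $x-H(x)$ traces the exposure barrier. The least harm is the height of the tallest rectangle spanning $k+1$ consecutive levels that fits under it. In the worked example the deficits are $1,2,0,1,2,0$, so $L(0)=2$, $L(1)=1$, and $L(2)=0$.

Harm does not add up across barriers. The proof puts the most cautious people first, and their names then help at every later barrier.

## IV. Discussion

Custody and risk are substitutes, and the results give the terms of the exchange. An organizer does not need a complicated procedure to obtain nearly the best terms. She can draw a plan at the outset. If protection is diffuse and has a margin, she can choose its calls using expected turnout alone.

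Three limits should be kept in view. First, acceptability is judged before the lottery is drawn, and someone who learns that she must go first may refuse. Allowing refusal can only shrink what is attainable, so the necessity results survive, but attainment would need a further argument. Second, the scheduled results use independent turnout. Third, custody is measured by the most endorsements held at once, and leaks are ignored. The total number of people who ever entrust an endorsement is a different cost.

The characterization in Theorem 1 also need not be easy to compute. At $k=0$ under immediate assessment, minimizing total tolerance includes target set selection in networks, which is NP-hard (Chen 2009). Whether scheduled assessment admits an exact polynomial algorithm under headcount protection is left open.

## Appendix: Proofs

Supporting results are placed before the arguments that use them.

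### A. The Frontier

A mechanism is in *normal form* if, after each history, it randomizes between stopping and making a move as defined before (1), with target $S$. It makes at most $n$ moves.

**Lemma 1 (Normal form).** *For every mechanism with custody $k$, some normal-form mechanism with custody $k$ has the same joint law of the final coalition and the stranded set.*

**Proof of Lemma 1.** Consider the steps at which the public set grows. Let $m_j$ be the type and set chosen at the $j$th such step, or "stop" if there is none. Let $R_j$ be the set added.

Fix a record $g=(m_1,R_1,\dots,m_{j-1},R_{j-1})$ and a nonempty set $A$. Let $E_t$ be the event that the record of growth before step $t$ is exactly $g$ and that step $t$ is a round with set $A$. This event is determined before the draws of step $t$. For nonempty $R\subseteq A$, therefore,
$$\Pr(g,\ m_j=\text{round with }A,\ R_j=R)=p^{|R|}\varepsilon^{|A\setminus R|}\sum_t\Pr(E_t).$$
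Given $g$ and $m_j$, the set $R_j$ thus has the law of $A^{(p)}$ conditioned to be nonempty, which is its law under the corresponding move.

The normal-form mechanism that draws $m_j$ from its conditional law given $g$ consequently reproduces the law of the whole record. The record determines the final coalition and the stranded set. ∎

**Proof of Proposition 1.** Let $E$ be the event of crossing. Let $F\subseteq E$ be the event that the first crossing is a round or a one-name publication. If a step starts inside $C^-$ and adds exactly one person $i\notin C^-$, the new public set lies in $C^-\cup\{i\}$, so $i$ is stranded. In particular, a one-name first crossing always strands someone outside $C^-$.

Consider next a round that starts inside $C^-$ and has $a\ge1$ participants outside $C^-$. It crosses with probability $1-\varepsilon^a$. Exactly one of these $a$ people completes with probability $ap\varepsilon^{a-1}$. The ratio of the second probability to the first is
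$$\frac{a}{\sum_{j=0}^{a-1}\varepsilon^{-j}}.$$
It equals one at $a=1$ and decreases in $a$, so it is at least $\theta$. Summing over steps gives
$$\theta\Pr(F)\le\sum_{i\notin C^-}\Pr(i\text{ is stranded})\le\Pr(E)\sum_{i\notin C^-}r_i,$$
which is the bound.

For sharpness, take $h$ people who each need one other name, so that $C^-=\varnothing$. With probability $1-q$, publish everyone at once. With probability $q$, publish a uniformly chosen person under immediate assessment, or repeat a round with everyone until someone completes under scheduled assessment. The rest then join one at a time. Each person is stranded with probability $q\theta/h$, and the first crossing is a joint publication with probability $1-q$. ∎

**Proof of Theorem 1.** (i) Let $X$ be the set of people whom some acceptable mechanism with custody $k$ names with positive probability. Every such mechanism stays inside $X$ almost surely. It remains to attain $X$, which is trivial if $X$ is empty.

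For each $i\in X$, choose an acceptable mechanism with custody $k$ that may name her. Mix these uniformly. Acceptability is linear in the mixture, so the result is acceptable. By Lemma 1, take it in normal form and call it $\mathcal M$. It stops in finite time almost surely. It names each $i\in X$ with some probability $q_i>0$ and strands her with probability $s_i\le r_iq_i$.

Run independent copies of $\mathcal M$ in succession, each with its own virtual public set that starts empty. When a copy publishes $B$, publish those members of $B$ who are not yet really public. When it holds a round with $A$, hold a round with the members of $A$ who are not yet really public, and toss private coins for the others. The resulting mechanism has custody $k$, and its real public set is always the union of the virtual ones.

Person $i$ really appears at the step where a copy first names her. The real public set then contains that copy's virtual set. By monotonicity, she is really stranded only if she is stranded in that copy. Her probability of being stranded is therefore at most
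$$\sum_{j\ge0}(1-q_i)^js_i=s_i/q_i\le r_i .$$
Every member of $X$ is eventually named almost surely. Hence $C(k,r)=X$ has both properties.

(ii) Now let $X$ be any target. A normal-form mechanism ends at $X$ almost surely exactly when, almost surely, it uses only moves inside $X$ and stops only at $X$. Making all its random choices in advance expresses it as a lottery over finitely many deterministic rules. The vectors of stranding probabilities of these mechanisms therefore form a polytope $\Pi\subseteq\mathbb R^X$. Backward induction gives $\min_{s\in\Pi}\lambda\cdot s=V^X_\lambda(\varnothing)$.

By Lemma 1, $X$ is attainable exactly when $(r_i)_{i\in X}\in\Pi+\mathbb R_+^X$. This set is closed, convex, and closed upward, so the separation theorem gives the stated criterion. By (i), $C(k,r)$ is the largest attainable coalition.

The cascade attains $C^-$ at $(0,0)$, and Proposition 1 excludes a crossing. At $r=0$ the final coalition protects all its members, so it lies in $C^+$. Custody $n-1$ allows $C^+$ to be published at once.

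(iii) By (i), the mechanism does not have custody $k$. With positive probability it therefore publishes at least $k+2$ new names in one action. At most one of them is the author's, and the custody lemma applies to the rest. ∎

### B. Plans

The following comparison is used repeatedly. Let $B$ be a block outside $C$, let $C\subseteq C'$, and give $B\setminus C'$ the same designation as $B$. For every $R\subseteq B$ we have $C'\cup(R\setminus C')\supseteq C\cup R$. Monotonicity then gives
$$\ell_i(C',B\setminus C')\le\ell_i(C,B)\qquad\text{for }i\in B\setminus C'.\tag{3}$$

**Proof of Theorem 2.** (i) Draw a plan and carry it out. This reaches $X$ almost surely. A member of a publication is stranded exactly when her nominal risk is one.

Let $i$ belong to a call $B$ preceded by $C$, and let $R$ be the set that completes in the call's first round. Whenever $i$ appears, the public set contains $C\cup\{i\}\cup R$. She is therefore stranded with probability at most $\ell_i(C,B)$. Averaging over plans proves the claim.

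(ii) Take a mechanism attaining $X$, and let $A_t$ be the set chosen at step $t$, of either type. Almost surely $A_t\subseteq X$, since anyone chosen has a positive chance of appearing. Put $D_t=A_1\cup\dots\cup A_t$ and $D_0=\varnothing$, so that $D_t\supseteq C_t$.

The nonempty sets $A_t\setminus D_{t-1}$ form a random plan for $X$, with rounds designated as calls. By (3), the nominal risk of $i$ in this plan satisfies
$$\ell_i\le\sum_t\mathbf 1\{i\in A_t\}\,\ell_i(C_{t-1},A_t).$$
Condition on the past and on the choice made at step $t$. The probability that $i$ is stranded at that step equals the $t$th summand if the step is a publication, and $p$ times that summand if it is a round. Taking expectations gives $\mathbb E\ell_i\le r_i$ when there are no rounds, and $\mathbb E\ell_i\le r_i/p$ in general.

(iii) Take $k=0$ and $n$ people who each need one other name. By the example in Proposition 1, $S$ is attainable at the common tolerance $r=p\varepsilon^{n-1}/(1-\varepsilon^n)$.

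In any plan, a first block of size $a$ has total nominal risk $a\varepsilon^{a-1}$. This sequence is log-concave in $a$, so its minimum over $1\le a\le n$ is at an endpoint. For large $n$ the minimum is $n\varepsilon^{n-1}$. Every lottery then gives some person $\mathbb E\ell_i\ge\varepsilon^{n-1}=r(1-\varepsilon^n)/p$. Let $n\to\infty$. ∎

**Proof of Corollary 1.** (i) Given a plan, let $Z$ consist of the people with nominal risk one. Place $Z$ first and delete it from the blocks. By (3), the remaining publications are safe, so $Z$ is a safe seed. Conversely, a safe seed yields a plan in which only its members can have positive risk, by publishing them one at a time first. Apply Theorem 2.

(ii) Choosing a minimizing block at each stage yields a plan with all nominal risks at most $\beta$. Theorem 2(i) gives the upper bound.

For the lower bound, let $C$ attain the maximum. In any plan, let $B$ be the first block not contained in $C$. The earlier blocks lie in $C$, and $B\setminus C$ is a block outside $C$. By (3), some member of $B$ has nominal risk at least $\beta$ in the plan. Every lottery thus has $\sum_i\mathbb E\ell_i\ge\beta$. Theorem 2(ii) gives $nr/p\ge\beta$ for any common tolerance $r$ at which $S$ is attainable. ∎

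### C. Diffuse Protection

Assume scheduled assessment and weighted protection, and put
$$\delta=\sigma\sqrt{\ln(e/\sigma)},\qquad\zeta=e^{-2\delta^2/\sigma^2}=(\sigma/e)^2.$$
Since $\sigma\le1$, we have $w_{ii}\le\sigma\le\delta$ and $2\zeta\le\delta$.

I use the maximal form of Hoeffding's (1963) inequality. Let $Y_1,\dots,Y_m$ be independent, with $Y_j\in[0,c_j]$ and $\sum_jc_j^2\le\sigma^2$. Then the probability that some partial sum exceeds its mean by at least $\delta$ is at most $\zeta$. The same bound holds for falling short of the mean.

For real $b$, define a *$b$-seed* like a mean seed, with $b$ added to the left side of (2). Mean seeds are $0$-seeds, and a $b$-seed is a $b'$-seed for every $b'\ge b$.

**Lemma 2 (Mechanisms and approximate seeds).** *No margin is assumed.*

*(a) If $S$ is attainable at $(k,r)$, there is a random $2\delta$-seed $Z$ with $\Pr(i\in Z)\le r_i+\zeta$ for all $i$.*

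*(b) If there is a random $(-\delta)$-seed $Z$ with $\Pr(i\in Z)\le r_i$ for all $i$, then $S$ is attainable with custody $k$ at tolerances $r_i+\zeta$.*

**Proof of Lemma 2.** (a) Run a mechanism attaining $S$, and mark people as follows. At a publication, mark those it strands.

At a round with public set $C$ and participants $A$, inspect the draws one at a time. Start with $U=A$ and $Y=\varnothing$. While some $i\in U$ satisfies
$$w_i(C\cup Y)+p\,w_i(U)+2\delta<\tau_i,\tag{4}$$
take the first such $i$ in a fixed order, remove her from $U$, and inspect her draw. If she completes, mark her and add her to $Y$. Write $U_t$ and $Y_t$ for the final sets at step $t$. Let $Z$ be the set of people ever marked.

*Claim 1 (marked people are likely to be stranded).* Condition on everything inspected up to a moment when $i$ is selected, and let $U$ and $Y$ be the sets in (4). The draws of the members of $U$ have not been inspected, so they are still independent with success probability $p$.

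Suppose that $i$ completes, and let $R$ be the set of completers in $U\setminus\{i\}$. The round ends with public set $C\cup Y\cup\{i\}\cup R$. By (4), this set protects her only if
$$w_i(R)>p\,w_i(U)+2\delta-w_{ii}\ge p\,w_i(U\setminus\{i\})+\delta.$$
This event has conditional probability at most $\zeta$.

A person is marked at most once, at the step where she appears. Summing over steps gives $(1-\zeta)\Pr(i\in Z)\le\Pr(i\text{ is stranded})\le r_i$. Hence $\Pr(i\in Z)\le r_i+\zeta$.

*Claim 2 ($Z$ is a $2\delta$-seed).* Fix a realization that reaches $S$, and put $D_0=Z$. Let $D_t=D_{t-1}\cup B$ if step $t$ publishes $B$, and let $D_t=D_{t-1}\cup U_t$ if it is a round. Every completer in a round belongs to $Y_t\subseteq Z$ or to $U_t$. By induction, $D_t\supseteq Z\cup C_t$, so $D_t$ eventually equals $S$.

At a publication, the members of $B\setminus D_{t-1}$ are unmarked. They are protected by $C_t$, and hence by $D_t$. So this publication is safe.

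At a round, $D_{t-1}$ contains $C_{t-1}\cup Y_t$, which is disjoint from $U_t$. For $i\in U_t\setminus D_{t-1}$ we therefore have
$$w_i(D_{t-1})+p\,w_i(U_t\setminus D_{t-1})\ \ge\ w_i(C_{t-1}\cup Y_t)+p\,w_i(U_t)\ \ge\ \tau_i-2\delta .$$
The last inequality holds because the inspection has stopped. Thus $U_t\setminus D_{t-1}$ passes the test for a $2\delta$-seed.

(b) Publish the members of $Z$ one at a time, and then use the blocks that show it to be a $(-\delta)$-seed. Members of safe publications have nominal risk zero. A member $i$ of a call $B$ lacks protection only if $w_i(B^{(p)})<p\,w_i(B)-\delta$, so her nominal risk is at most $\zeta$. Hence $\mathbb E\ell_i\le r_i+\zeta$, and Theorem 2(i) applies. ∎

**Lemma 3 (Adding a reserve).** *Let $Z$ be a $2\delta$-seed.*

*(a) Suppose protection has margin $\gamma$ and $q:=8\delta/(\varepsilon\gamma)\le1$. There is a random $(-\delta)$-seed $Z'\supseteq Z$ with $\Pr(i\in Z'\setminus Z)\le q+\zeta$ for all $i$.*

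*(b) Suppose $w_{ij}=1/n$ for all $i,j$, with no margin assumed. There is a $(-\delta)$-seed $Z'\supseteq Z$ with $|Z'\setminus Z|\le u:=\lceil3\delta n/\varepsilon\rceil$.*

**Proof of Lemma 3.** Fix a sequence of blocks showing that $Z$ is a $2\delta$-seed. For $Z'\supseteq Z$, replace each block $B$, preceded by the set $D$, with $B\setminus Z'$, preceded by $D\cup Z'$. Safe publications remain safe by (3).

Now let $B$ be a call, and take any $Q\subseteq Z'$. In the left side of (2), the coefficient of each member of $Q\setminus D$ rises from at most $p$ to one, and no coefficient falls. So for $i\in B\setminus Z'$,
$$w_i(D\cup Z')+p\,w_i(B\setminus Z')\ \ge\ \tau_i-2\delta+\varepsilon\,w_i(Q\setminus D).\tag{5}$$
We need the left side to be at least $\tau_i+\delta$.

(a) Let $Q$ contain each person independently with probability $q$. Let $F$ be the set of people $i$ for whom
$$w_i(Q\setminus D)<q\,w_i(S\setminus D)-\delta$$
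at some set $D$ in the fixed sequence. The sets $S\setminus D$ are nested, so the maximal inequality gives $\Pr(i\in F)\le\zeta$. Put $Z'=Z\cup Q\cup F$, which satisfies the stated probability bound.

Take $i\in B\setminus Z'$ for a call $B$. If $w_i(S\setminus D)\ge\gamma/2$, then, since $i\notin F$,
$$\varepsilon\,w_i(Q\setminus D)\ge\varepsilon(q\gamma/2-\delta)=4\delta-\varepsilon\delta\ge3\delta,$$
and (5) suffices. Otherwise $w_i(D)>1-\gamma/2\ge\tau_i+\gamma/2\ge\tau_i+\delta$, because $q\le1$ implies $\delta\le\gamma/8$.

(b) List $S\setminus Z$ block by block. Let $Q$ be the last $u$ people on the list, or the whole list if it is shorter, and put $Z'=Z\cup Q$. If a call has a member outside $Q$, then $|Q|=u$ and $Q$ is disjoint from the preceding set $D$. The last term of (5) is then $\varepsilon u/n\ge3\delta$. ∎

**Proof of Theorem 3.** If $q>1$, then $\eta>1$. Part (i) then holds with $Z=S$, and part (ii) holds by publishing people one at a time. So assume $q\le1$, and note that $q+2\zeta\le\eta$.

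(i) Apply Lemma 2(a), and then apply Lemma 3(a) to each realization of the seed. The result is a random $(-\delta)$-seed, hence a mean seed, that contains $i$ with probability at most $r_i+q+2\zeta$.

(ii) A mean seed is a $2\delta$-seed. Apply Lemma 3(a) and then Lemma 2(b). The resulting tolerances are at most $r_i+q+2\zeta$.

(iii) Take $k=0$, and let everyone need $\rho=\lfloor pn\rfloor$ names. Then $\sigma=n^{-1/2}$, and protection has margin $\varepsilon$. The empty set is a mean seed, since a call to everyone satisfies (2).

Put $m=\frac12\sqrt{p\varepsilon\,n\ln n}$. I show that, for large $n$, every mechanism with custody $0$ that reaches $S$ strands at least $m/2$ people in expectation. Some person's risk is then at least $m/(2n)$, which has order $\sigma\sqrt{\ln(1/\sigma)}$.

Take $n$ large enough that $m+1<\rho/2$. Let $P_a$ be the binomial law with parameters $a$ and $p$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives
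$$\pi_n:=P_n\big([\rho/2,\ \rho-m)\big)=\Phi\big(-\tfrac12\sqrt{\ln n}\big)+O(n^{-1/2})=n^{-1/8+o(1)}.$$

Consider a step that starts with $y\le m$ public names. A publication cannot reach $\rho$ names. For a round with $a$ participants, put
$$I=\{j:\rho/2\le y+j<\rho\},\qquad J=\{j:y+j\ge\rho\}.$$
The ratio $P_a(j)/P_n(j)$ is nonincreasing on $0\le j\le n$, and $I$ lies to the left of $J$. Hence $P_a(I)P_n(J)\ge P_n(I)P_a(J)$. Since $I$ contains the integers in $[\rho/2,\rho-m)$, it follows that $P_a(I)\ge\pi_nP_a(J)$.

Let $G$ be the event that some step goes from at most $m$ names to at least $\rho$. Let $G'$ be the event that some step goes from at most $m$ names to a number in $[\rho/2,\rho)$. Each can occur at only one step, so summing over steps gives $\Pr(G')\ge\pi_n\Pr(G)$.

Everyone who appears while the count remains below $\rho$ is stranded. Thus more than $m$ people are stranded outside $G$, and at least $\rho/2$ are stranded on $G'$. Considering separately $\Pr(G)\le1/2$ and $\Pr(G)>1/2$, the expected number stranded is at least $\min\{m/2,\ \pi_n\rho/4\}$. For large $n$ this equals $m/2$. ∎

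### D. Headcount

Headcount protection is weighted, with $w_{ij}=1/n$ and $\tau_i=\rho_i/n$. For $Z\subseteq S$, put
$$G_Z(z)=|Z\cup\{i:\rho_i\le z\}|.$$

**Lemma 4 (Headcount seeds).** *$Z$ is a mean seed if and only if for every integer $0\le y<n$ there is an integer $x\in(y,n]$ with $G_Z(M(y,x))\ge x$. It is a safe seed if and only if such an $x$ can always be chosen with $x\le y+k+1$.*

**Proof of Lemma 4.** Suppose the condition holds and the current set $D\supseteq Z$ has $y<n$ members. Take the corresponding $x$. At least $x-y$ people outside $D$ have requirements at most $M(y,x)$. Any $x-y$ of them form a safe publication if $x\le y+k+1$, and a call satisfying (2) otherwise. Repeating this builds $S$.

Conversely, let $Z$ be a seed. If $y<|Z|$, take $x=y+1$. Otherwise take the block $B$, preceded by $D$, for which $|D|\le y<x:=|D\cup B|$.

A member of any block requires at most the number of names present once that block has been added. So the members of $D\setminus Z$ have $\rho_i\le y\le M(y,x)$. If $B$ is a publication, then $x\le y+k+1$ and its members have $\rho_i\le x=M(y,x)$. If $B$ is a call, its members have
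$$\rho_i\le\varepsilon|D|+px\le\varepsilon y+px\le M(y,x).$$
In either case all $x$ members of $D\cup B$ are counted in $G_Z(M(y,x))$. For a safe seed, only the publication case arises. ∎

**Proof of Theorem 4.** For every $Z$ we have $G_Z(z)\le\min\{n,H(z)+|Z|\}$. Equality holds for all $z$ when $Z$ consists of the people with the highest requirements. By Lemma 4, the smallest mean seed therefore has size $d(k)$, and the smallest safe seed has the size displayed in (i).

(i) By Corollary 1(i), $L(k)$ is the least expected size of a random safe seed. This equals the size of the smallest safe seed.

(ii) A smallest mean seed is a $2\delta$-seed. Lemmas 3(b) and 2(b) give $L(k)\le d(k)+u+n\zeta$.

Conversely, apply Lemma 2(a) to a mechanism achieving $L(k)$. Some realization of the resulting $2\delta$-seed has at most $L(k)+n\zeta$ members. Lemma 3(b) enlarges it to a mean seed, so $d(k)\le L(k)+n\zeta+u$.

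Here $\sigma=n^{-1/2}$, so $n\zeta<1$ and $u\le1+3\sqrt{n\ln(en)}/\varepsilon$. This gives the stated bound. The instance in the proof of Theorem 3(iii) has $d(0)=0$ and $L(0)\ge m/2$, which proves sharpness.

(iii) We may assume $k\le n-1$. Call a level $x$ *good* for $Z$ if
$$H(x)+|\{i\in Z:\rho_i>x\}|\ge x .$$
Level $n$ is always good. By Lemma 4, $Z$ is a safe seed exactly when no $k+1$ consecutive levels in $\{1,\dots,n\}$ are all bad.

Scan $x=n,n-1,\dots,1$. At each $x$, first test whether the level is good, and then decide, one person at a time, which people with $\rho_i=x$ belong to $Z$. The scan needs to remember only its position, the number chosen so far, and the length of the current run of bad levels. Safe seeds therefore correspond to source–sink paths in an acyclic graph with $O(n^3)$ arcs.

Lotteries over these paths give unit flows, and every unit flow decomposes into such a lottery. The probability that $i\in Z$ is the total flow on the arcs that choose $i$. Corollary 1(i) is thus a linear feasibility problem of polynomial size.

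For $k=0$, every level must be good. Taking expectations shows that the displayed inequalities are necessary. For sufficiency, use systematic sampling (Madow 1949). Lay half-open intervals of lengths $r_i$ end to end from zero, in decreasing order of $\rho_i$. Draw $\xi$ uniformly from $[0,1)$, and put $i$ in $Z$ if her interval meets $\xi+\mathbb Z$.

Then $\Pr(i\in Z)=r_i$. Each interval contains at most one point of $\xi+\mathbb Z$, and the people with $\rho_i>x$ occupy an initial segment. Hence
$$|\{i\in Z:\rho_i>x\}|\ \ge\ \Big\lfloor\sum_{i:\rho_i>x}r_i\Big\rfloor\ \ge\ x-H(x),$$
where the last inequality uses that $x-H(x)$ is an integer. Every level is good in every realization, and Corollary 1(i) completes the proof. ∎

## References

Ajtai, Miklós, János Komlós, and Endre Szemerédi. 1982. "Largest Random Component of a $k$-Cube." *Combinatorica* 2: 1–7.

Altman, Eitan. 1999. *Constrained Markov Decision Processes*. Chapman and Hall/CRC.

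Ayres, Ian, and Cait Unkovic. 2012. "Information Escrows." *Michigan Law Review* 111: 145–196.

Becker, Ruben, Gianlorenzo D'Angelo, Sajjad Ghobadi, and Hugo Gilbert. 2020. "Fairness in Influence Maximization through Randomization." arXiv:2010.03438.

Cashman, Matthew. 2026a. "Safe Collective Expression with Social Assurance Contracts." arXiv:2607.05802, first posted July 2026.

Cashman, Matthew. 2026b. "Safe Collective Expression with Social Assurance Contracts." Revision of December 29, 2026, arXiv:2607.05802. The representation theorem is Theorem 3 of this version.

Cashman, Matthew. 2026c. "When Does Conditional Disclosure Expand a Public Coalition?" arXiv:2604.00874.

Chen, Ning. 2009. "On the Approximability of Influence in Social Networks." *SIAM Journal on Discrete Mathematics* 23: 1400–1415.

Dean, Brian C., Michel X. Goemans, and Jan Vondrák. 2008. "Approximating the Stochastic Knapsack Problem: The Benefit of Adaptivity." *Mathematics of Operations Research* 33: 945–964.

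Granovetter, Mark. 1978. "Threshold Models of Collective Behavior." *American Journal of Sociology* 83: 1420–1443.

Hoeffding, Wassily. 1963. "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association* 58: 13–30.

Kempe, David, Jon Kleinberg, and Éva Tardos. 2003. "Maximizing the Spread of Influence through a Social Network." *Proceedings of KDD*, 137–146.

Madow, William G. 1949. "On the Theory of Systematic Sampling, II." *Annals of Mathematical Statistics* 20: 333–354.

Morris, Stephen. 2000. "Contagion." *Review of Economic Studies* 67: 57–78.

Morris, Stephen, Daisuke Oyama, and Satoru Takahashi. 2024. "Implementation via Information Design in Binary-Action Supermodular Games." *Econometrica* 92: 775–813.

Newton, Jonathan, and Damian Sercombe. 2020. "Agency, Potential and Contagion." *Games and Economic Behavior* 119: 79–97.

Oyama, Daisuke, and Satoru Takahashi. 2020. "Generalized Belief Operator and Robustness in Binary-Action Supermodular Games." *Econometrica* 88: 693–726.

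Reich, Bryony. 2026. "The Architecture of Social Networks and the Diffusion of Innovations." *Review of Economic Studies*, forthcoming.
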